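# Exponential Windup in State and Input Constrained Model Reference Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to impose state and input constraints in model reference adaptive control (MRAC) is to place a barrier in the adaptive law and to saturate the input. The barrier then reaches the plant only through the saturation. This paper studies that interaction for the controller of Ghosh and Bhasin. As published, the controller can escape in finite time, so its auxiliary anti-windup gain is held constant. For multivariable plants with diagonal adaptation gains, both constraints then hold for all time, provided that on the barrier the strict Nagumo condition holds and the regressor stays away from zero. If the reference is also uniformly continuous, the parameter estimates grow at most exponentially.

Such growth does occur, without disturbances or modeling error. Consider a first-order plant with zero auxiliary gain, a constant set point at least one error bound from the origin, and an actuator that dominates the drift. Tracking holds from all admissible initial conditions if and only if an explicit inequality between two angles is satisfied. Otherwise the estimates diverge at an explicit exponential rate from an open set of initial conditions. If the plant is unstable and the set point takes at least $1/\sqrt2$ of the actuator range, no tuning satisfies the inequality, and this constant is sharp.

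## I. INTRODUCTION

An adaptive controller for a safety-critical plant must keep the state in a prescribed region with an actuator of limited size. Each requirement has a standard treatment. Much less is known about how the two treatments interact.

State constraints are commonly handled by a barrier Lyapunov function (BLF) [2]. In MRAC, this leads to an adaptation rate that becomes infinite at the boundary of the safe set [3], [4]. Input constraints are commonly handled by saturating the control and removing the effect of the saturation from the adaptation error [5], or by modifying the reference model [6]. Used alone, each device keeps the parameter estimates bounded.

Ghosh and Bhasin [1] combined a logarithmic barrier with the construction of [5], and claimed constraint satisfaction, boundedness and asymptotic tracking whenever a feasible policy exists. The same construction is used for Euler-Lagrange systems in [7]. Chattopadhyay, Sukumar and Natarajan [8] noted that no verifiable test accompanies this hypothesis. Using projection, they obtained a sufficient condition for tracking a modified reference. A sufficient feasibility condition is also given in [9], and designs based on control barrier functions appear in [10], [11]. These works do not determine what a barrier in an unprojected adaptive law does when the actuator saturates.

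The main contribution of this paper is an analysis of that mechanism. For a first-order plant, each close approach to the barrier reflects a large parameter estimate, and saturation can make the reflection expansive. The published controller is first shown to admit finite escape. With its auxiliary gain held constant, the following results are obtained.

1. For multivariable plants with diagonal adaptation gains and a regressor bounded away from zero on the barrier, the constraints hold under the strict Nagumo condition (Theorem 1). Up to strictness, any controller with the same channel limits needs this condition to keep the error ellipsoid invariant.
2. For the first-order set-point problems of Assumption 4 with zero auxiliary gain, a necessary and sufficient condition for global tracking is found, together with the exact rate of divergence when it fails (Theorem 2). If it fails strictly and adaptation is slow, the divergence persists for any constant auxiliary gain, including the exact compensation of [5].

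The closest precedent for Theorem 1 is funnel control with saturation [12], where the singular gain is in the feedback itself and there is no estimate to wind up. The instability in Theorem 2 needs neither the unmodeled dynamics and disturbances of [13] nor an estimated input gain as in [14]. The reflections are algebraically the relaxation steps of Motzkin and Schoenberg [15], with a relaxation parameter that may exceed two. We know of no earlier necessary and sufficient tracking condition for a saturated barrier adaptive law.

Section II states the problem and the controller. Section III contains the main results, Section IV works out an example in closed form, and Section V concludes.

## II. PROBLEM FORMULATION

The Euclidean norm and its induced norm are written $\|\cdot\|$. The letters $c,C$ denote positive constants that may change from line to line, and $p\asymp q$ means $cq\le p\le Cq$.

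### A. Problem Statement

The plant and the reference model are

$$\dot x=Ax+Bu,\qquad \dot x_r=A_rx_r+B_rr, \tag{1}$$

with $x\in\mathbb R^n$ and $u,r\in\mathbb R^m$. The matrix $A$ is unknown, $B$ is known and has full column rank, and $A_r^TP+PA_r=-Q$ with $P,Q>0$. Unless stated otherwise, $r$ is bounded and piecewise continuous, with one-sided limits everywhere.

**State Constraint:** $\|x(t)\|\le\beta$.

**Input Constraint:** $\|u(t)\|\le u_{max}$. As in [1], it is enforced by $|u_i|\le\bar u:=u_{max}/\sqrt m$.

*Assumption 1:* $\|x_r(t)\|\le\beta-k$ for some $k\in(0,\beta)$.

*Assumption 2:* There exist $K_x,K_r$ with $A+BK_x=A_r$ and $BK_r=B_r$.

The error $e=x-x_r$ satisfies

$$\dot e=A_re+B(u-u^*),\qquad u^*=K_xx+K_rr, \tag{2}$$

where $u^*$ is the ideal input. Put

$$d_0=k^2\lambda_{min}(P),\qquad d=d_0-e^TPe,\qquad \mathcal E=\{e:d>0\}.$$

The state constraint holds whenever $e\in\mathcal E$. The set $\partial\mathcal E$ is called the barrier. Initial conditions are admissible if $e(0)\in\mathcal E$, and only these are considered.

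**Control Objective:** Keep $e(t)\in\mathcal E$ and all signals bounded, and achieve $e(t)\to0$.

### B. Constrained MRAC

The controller of [1] is

$$v=\hat K_xx+\hat K_rr,\qquad u=\operatorname{sat}(v),\qquad \Delta u=u-v, \tag{3}$$

$$\dot e_1=A_re_1+K_1\Delta u,\qquad e_1(0)=0, \tag{4}$$

$$\dot{\hat K}_x=-\Gamma_xB^TP\Big(\frac ed+e-e_1\Big)x^T,\qquad \dot{\hat K}_r=-\Gamma_rB^TP\Big(\frac ed+e-e_1\Big)r^T. \tag{5}$$

Here $\operatorname{sat}$ clips each component at $\pm\bar u$, and $\Gamma_x,\Gamma_r>0$. The auxiliary gain is adapted by

$$\dot K_1=-\Gamma_1Pe\,\Delta u^T/d,\qquad \Gamma_1>0. \tag{6}$$

The proof in [1] also assigns to $K_d=B-K_1$ an update law that is not the negative of (6). The conclusion of that proof is false.

**Proposition 1.** *Let $n=m=1$, $B=1$, $r=x_r=0$, $0<x(0)<k$ and $K_1(0)=0$. If $-\hat K_x(0)$ is large enough, the solution of (1), (3)–(6) escapes in finite time. This includes the case $A=A_r$, in which $u=0$ is feasible.*

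*Proof:* Put $z=-\hat K_x$, $p=-\exp(-A_rt)e_1$ and $q=-K_1$. Since $u$ is bounded, $x$ stays in a fixed compact subset of $(0,k)$ on an interval $[0,2\tau]$ independent of $z(0)$. For large $z(0)$, the region $z\ge z(0)$, $p,q\ge0$ is invariant on this interval. In it, $\Delta u=zx-\bar u\ge cz$, and so

$$\dot z\ge cp,\qquad \dot p\ge cqz,\qquad \dot q\ge cz .$$

If the solution exists at $\tau$, then $\Pi=zpq$ satisfies $\Pi(\tau)\ge cz(0)^4$. Since $\Pi=(p/z)^4(qz/p)^3(z/q)^2$,

$$\dot\Pi/\Pi\ge c\,(p/z+qz/p+z/q)\ge c\,\Pi^{1/9}.$$

Thus $\Pi$ blows up before $2\tau$ when $z(0)$ is large. ∎

From now on, $K_1$ is constant. The choice $K_1=0$ gives $e_1=0$, while $K_1=B$ gives the exact compensation underlying [5].

## III. MAIN RESULTS

### A. State Constraint Satisfaction Using a Saturated Input

Let $w=B^TPe$. By (2),

$$\dot d=e^TQe-2w^T(u-u^*)\le N(t,e):=e^TQe+2w^Tu^*+2\bar u\sum_i|w_i|, \tag{7}$$

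with equality when $u_i=-\bar u\operatorname{sgn}w_i$ for all $i$.

*Assumption 3:* The matrices $\Gamma_x,\Gamma_r$ are diagonal. There is $\epsilon>0$ such that, for all $t\ge0$ and $e\in\partial\mathcal E$,

$$N(t,e)\ge\epsilon,\qquad \|x_r(t)+e\|+\|r(t)\|\ge\epsilon .$$

The first inequality is the strict Nagumo condition [16]. If $N(t_0,e_0)<0$ for some $e_0\in\partial\mathcal E$ and a continuity point $t_0$ of $r$, then trajectories starting near $(t_0,e_0)$ leave $\mathcal E$ under every input with $|u_i|\le\bar u$. The second inequality keeps the regressor $(x,r)$ away from zero on the barrier.

Define

$$y=\log(d_0/d),\qquad Z=1+\|\hat K_x\|+\|\hat K_r\|+\|e_1\|,\qquad H=Z+y.$$

**Theorem 1.** *Under Assumptions 1–3, the controller (3)–(5) with any constant $K_1$ has the following properties.*

*(i) Every solution exists for all $t\ge0$, keeps $e(t)\in\mathcal E$, and satisfies both constraints.*

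*(ii) If $r$ is uniformly continuous, then $H(t)\le C\exp(Ct)H(0)$. Thus the estimates grow at most exponentially, and $1/d$ at most doubly exponentially.*

*Proof:* Take an interval of existence $[t_0,t_1)$ of length at most $\tau\le1$, and set $s(t)=\int_{t_0}^tdt'/d$. Because $u$ is bounded, $x$, $w$ and $d$ have Lipschitz constants independent of the solution. In particular, $dy/ds=-\dot d$ is bounded. Gronwall's inequality applied to (4) and (5) gives

$$Z(t)\le C\,(Z(t_0)+s(t)). \tag{8}$$

We claim that, for a fixed small $\tau$, one has $s\le CH(t_0)$ whenever $r$ varies by at most $\tau$ on the interval.

Choose $\delta>0$ so that $16m\bar u\delta\le\epsilon$ and both inequalities of Assumption 3 hold with $\epsilon/2$ wherever $0<d<2\delta$. For small $\tau$, $d$ and each $w_i$ vary by at most $\delta/2$. If $d(t_0)\ge\delta$, then $s\le2/\delta$. Otherwise $d<2\delta$ throughout, and for small $\tau$,

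$$G_i(t,t'):=(\Gamma_x)_{ii}\,x(t)^Tx(t')+(\Gamma_r)_{ii}\,r(t)^Tr(t')\ge c .$$

Integrating (5) and using (8),

$$v_i(t)=-\int_{t_0}^tw_i(t')G_i(t,t')\,ds(t')+O\big(H(t_0)+\tau s(t)\big).$$

If $|w_i(t)|\ge\delta$, the integral has the sign of $w_i(t)$ and modulus at least $c\delta s/2$. Take $\tau$ small compared with $\delta$. Then there is $C_1$ such that $u_i=-\bar u\operatorname{sgn}w_i$ in all such channels once $s\ge C_1H(t_0)$. Each other channel loses at most $4\bar u\delta$ in (7). Hence $dy/ds\le-\epsilon/4$ from then on. Since $y\le CH(t_0)$ until then and $y\ge0$ always, the claim follows. It gives $H\le CH(t_0)$ on the interval.

(i) Suppose the maximal interval of existence had a finite endpoint. Since $r$ has a left limit there, the claim would bound $H$ up to that endpoint, and the solution could be continued.

(ii) Apply the claim on consecutive intervals of a fixed length. ∎

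Without saturation, the usual BLF argument bounds $H$ using no property of $r$ other than boundedness. With saturation, no such bound is available for any plant, however large the actuator.

**Proposition 2.** *Let Assumption 2 hold, let $\Gamma_x,\Gamma_r$ be diagonal, and fix $K_1$, the initial estimates and $x_r(0)=0$. There are $\bar r,\bar u_0$ such that, for every $\bar u\ge\bar u_0$, some $e(0)\in\mathcal E$ and some two-valued reference with $\bar r/4\le\|r\|\le\bar r$ give $d\to0$ and $\|\hat K_r\|\to\infty$ at a finite time. The switching times of $r$ accumulate only at that time.*

*Proof:* Let $\iota$ be the first unit vector of $\mathbb R^m$, and let $\gamma_x,\gamma_r$ be the first diagonal entries of $\Gamma_x,\Gamma_r$. Choose $e_*\in\partial\mathcal E$ with $B^TPe_*=w_*\iota$ and $w_*>0$. Start on the segment from $0$ to $e_*$ with $y(0)=Y$ large.

Put $\bar r=5\beta\sqrt{\gamma_x/\gamma_r}$ and $r=\varrho(s)\iota$, where $\varrho$ has period 3, equals $-\bar r$ on $[0,1)$, and equals $\bar r/4$ on $[1,3)$. Then $-\int_0^s\varrho\ge\bar rs/6$.

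Consider the solution as long as $y\ge Y/2+w_*\bar us/6$. The elapsed time is then $o(1)$ as $Y\to\infty$. Hence Assumption 1 holds, $w=w_*\iota+o(1)$, and (8) gives $d\,\|e-e_1\|=o(1)$. By (5),

$$(\hat K_r)_{11}\ge(\gamma_rw_*\bar r/6-o(1))s-C,\qquad |(\hat K_xx)_1|\le(\gamma_xw_*\beta^2+o(1))s+C.$$

Since $\gamma_r\bar r^2/24>\gamma_x\beta^2$, we have $u_1=\bar u$ whenever $\varrho>0$ and $s$ exceeds a constant independent of $Y$.

For $\bar u\ge\bar u_0$ and large $Y$, (7) gives $dy/ds\ge2w_*u_1-w_*\bar u/2$. Each later period therefore increases $y$ by at least $w_*\bar u/2$, so that $y\ge Y+w_*\bar us/6-C$. The assumed inequality thus holds for all $s$, and $s\to\infty$ in finite time. ∎

### B. Reflection of the Estimates at the Barrier

Now let $n=m=1$, and choose the units of $x$ and $u$ so that $B=\bar u=1$. Write $a,\gamma_x,\gamma_r$ for $A,\Gamma_x,\Gamma_r$.

*Assumption 4:* The reference $r$ is constant, $x_r$ is at its equilibrium, $|x_r|\ge k$, and $|a|(|x_r|+k)<1$.

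This implies $r\ne0$ and Assumption 3. For $a>0$, the last inequality is exactly the strict Nagumo condition. Define

$$\phi(e)=\begin{pmatrix}x_r+e\\ \sqrt{\gamma_r/\gamma_x}\,r\end{pmatrix},\qquad \theta=\begin{pmatrix}\hat K_x\\ \sqrt{\gamma_x/\gamma_r}\,\hat K_r\end{pmatrix},$$

$$\mu(e)=a(x_r+e),\qquad g(e)=\gamma_x\Big(\frac1{k^2-e^2}+P\Big).$$

Then $v=\theta^T\phi(e)$, and the closed loop is

$$\dot e=\mu(e)+\operatorname{sat}(v),\qquad \dot\theta=-g(e)\,e\,\phi(e)+f,\qquad f=\gamma_xPe_1\phi(e). \tag{9}$$

Put $\phi_\pm=\phi(\pm k)$, $n_\pm=\phi_\pm/\|\phi_\pm\|$ and $\mu_\pm=\mu(\pm k)$. The two angles that govern (9) are

$$\alpha=\angle(\phi_+,\phi_-)\in(0,\pi/2),\qquad \omega=\arcsin\mu_+-\arcsin\mu_- . \tag{10}$$

Also define

$$\rho_\pm=\frac{1\pm\mu_\pm}{1\mp\mu_\pm},\qquad R_\pm=I-(1+\rho_\pm)n_\pm n_\pm^T,\qquad T_\pm=\Big|\int_0^{\pm k}\frac{2\,d\xi}{1-\mu(\xi)^2}\Big|. \tag{11}$$

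The map $R_\pm$ reverses the component along $n_\pm$ and multiplies it by $\rho_\pm$.

Redefine the barrier variables by $y=\int_0^eg$ and $ds=g\,dt$. Then

$$\frac{dy}{ds}=\mu(e)+\operatorname{sat}(v),\qquad \frac{d\theta}{ds}=-e\phi(e)+\frac fg. \tag{12}$$

Explicitly, $y=\frac{\gamma_x}{2k}\log\frac{k+e}{k-e}+\gamma_xPe$. Therefore

$$k-|e|+1/g\le C\exp(-c|y|)\qquad\text{for }|y|\ge1. \tag{13}$$

With $P$ and $\gamma_r/\gamma_x$ fixed, these constants are uniform for $\gamma_x$ in any interval $(0,\bar\gamma]$. The same is therefore true of the constants in the next lemma. An *excursion* is the motion between consecutive zeros of $e$.

**Lemma 1.** *Fix $\delta>0$. Suppose that $\|f\|\le F$ until $\|\theta\|$ first exceeds $(2+\rho_+)L$, where $L$ is large and $F/L$ is small. Put $\Lambda=\log L+F$.*

*(a) Let the solution start at $e=0$, $\theta=\theta_0$, with $\|\theta_0\|=L$ and $\theta_0^T\phi\ge\delta L$ on $[0,k]$. Before $e$ returns to zero, $\theta$ takes a value $R_+\theta_0+O(\Lambda)$.*

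*(b) If also $(R_+\theta_0)^T\phi\le-\delta L$ on $[0,k]$, then $e$ returns to zero with $\theta=R_+\theta_0+O(\Lambda)$. The excursion lasts $T_++o(1)$ as $L\to\infty$. On it, $\max y\asymp L$ and $\|\theta\|\le(2+\rho_+)L$.*

*(c) Let the solution start instead at $y=(1-\mu_+)L/(k\|\phi_+\|)$ with $\|\theta\|\le\log L$. Then $e$ reaches zero with $\theta=-Ln_++O(\Lambda)$, and $\|\theta\|\le L+O(\Lambda)$ until then.*

*The corresponding statements with $R_-$ hold for $e<0$, after reversing the signs of $e$ and $\theta$.*

*Proof:* Work up to the first time at which $\|\theta\|=(2+\rho_+)L$ or the elapsed time is $T_++1$. Until then, $f$ contributes $O(F)$ to $\theta$. By (13), choose $h=C\log L$ so that $y\ge h$ implies $k-e\le L^{-2}$.

(a) Initially $u=1$, so $y$ reaches $h$ at $s=O(\log L)$ while $\theta$ changes by $O(\Lambda)$. Put $S=\theta_0^T\phi_+/(k\|\phi_+\|^2)\asymp L$. While $y\ge h$ and $s\le(2+\rho_+)S$, (12) gives

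$$\theta=\theta_0-sk\phi_++O(\Lambda),\qquad v=k\|\phi_+\|^2(S-s)+O(\Lambda).$$

Thus $u=1$ for $s<S-C\Lambda$, and $u=-1$ for $s>S+C\Lambda$. Up to $O(L^{-2})$, $y$ first rises with slope $1+\mu_+$ and then falls with slope $1-\mu_+$. It returns to $h$ at $s=(1+\rho_+)S+O(\Lambda)$, where $\theta=R_+\theta_0+O(\Lambda)$.

(b) The additional hypothesis keeps $u=-1$ during the descent from $h$ to $0$. This takes $O(\log L)$ units of $s$ and changes $\theta$ by $O(\Lambda)$.

In both cases, $\theta$ stays within $O(\Lambda)$ of the segment from $\theta_0$ to $R_+\theta_0$. The input differs from $\pm1$ only where $y\asymp L$, and by (13) the whole switching stage takes $o(1)$ units of $t$. The other two stages take at most

$$\int_0^k\frac{d\xi}{1+\mu(\xi)}+\int_0^k\frac{d\xi}{1-\mu(\xi)}=T_+,$$

with equality up to $o(1)$ in (b). Hence neither provisional bound is reached.

(c) Now $\theta=-sk\phi_++O(\Lambda)$ while $y\ge h$, so $u=-1$ for $s>C\Lambda$. Hence $y$ reaches $h$ with $\theta=-Ln_++O(\Lambda)$. Since $n_+^T\phi>0$ on $[0,k]$, the final descent and the provisional bounds are treated as in (b). ∎

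A full cycle acts by $M=R_-R_+$ and lasts approximately $T=T_++T_-$. From (11),

$$D:=\det M=\rho_+\rho_-=\exp(aT),\qquad \operatorname{tr}M=1+D-(1+\rho_+)(1+\rho_-)\sin^2\alpha. \tag{14}$$

Put $b_\pm=\pi/4+\tfrac12\arcsin\mu_\pm$, so that $\rho_+=\tan^2b_+$, $\rho_-=\cot^2b_-$ and $b_+-b_-=\omega/2$. Let $\sigma_+=\cos b_+/\cos b_-$ and $\sigma_-=\sin b_-/\sin b_+$. In the coordinates $p=n_+^T\theta$, $q=n_-^T\theta$, define the cones

$$\mathcal C_+=\{p\ge\sigma_+q\ge0\},\qquad \mathcal C_-=\{q\le\sigma_-p\le0\}.$$

Let $\ell=p$ on $\mathcal C_+$ and $\ell=-q$ on $\mathcal C_-$. On both cones, $\ell\asymp\|\theta\|$.

**Lemma 2.** *(a) $M$ has a positive eigenvalue if and only if $2\alpha\le|\omega|$. In that case, both eigenvalues exceed 1 if $a>0$, and both lie in $(0,1)$ if $a<0$.*

*(b) If $2\alpha\le\omega$, then $n_-$ is interior to $\mathcal C_+$, $-n_+$ is interior to $\mathcal C_-$, and*

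$$R_\pm\mathcal C_\pm\subset\mathcal C_\mp,\qquad \ell(R_\pm\theta)\ge\sigma_\mp\rho_\pm\,\ell(\theta)\quad(\theta\in\mathcal C_\pm). \tag{15}$$

*The two factors in (15) have product $\sqrt D$. If $2\alpha<\omega$, nonzero vectors of $\mathcal C_\pm$ are mapped into the interior of $\mathcal C_\mp$.*

*Proof:* (a) By (14),

$$\operatorname{tr}M-2\sqrt D=\frac{\sin^2(\omega/2)-\sin^2\alpha}{\cos^2b_+\sin^2b_-},$$

which gives the first assertion. Since $1-\operatorname{tr}M+D>0$, real eigenvalues lie on the same side of 1. Their product is $\exp(aT)$.

(b) The hypothesis says $\cos\alpha\ge\cos b_+\cos b_-+\sin b_+\sin b_-$. The right side equals $\cos(\omega/2)$, which exceeds $\sigma_\pm$ by the addition formulas. This proves the assertions about $n_-$ and $-n_+$. For $\theta\in\mathcal C_+$, the coordinates of $R_+\theta$ satisfy $p'=-\rho_+p$ and

$$-q'=(1+\rho_+)p\cos\alpha-q\ge\frac{\cos\alpha-\cos b_+\cos b_-}{\cos^2b_+}\,p\ge\sigma_-\rho_+p.$$

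For $\theta\in\mathcal C_-$, those of $R_-\theta$ satisfy $q'=\rho_-|q|$ and

$$p'\ge\frac{\cos\alpha-\sin b_+\sin b_-}{\sin^2b_-}\,|q|\ge\sigma_+\rho_-|q|.$$

The last inequality in each display is strict if $2\alpha<\omega$ and $\theta\ne0$. Finally, $\sigma_+\sigma_-=D^{-1/2}$. ∎

On $[0,k]$, $\phi$ is a convex combination of $\phi_+$ and $\phi_-$ with weight at least $1/2$ on $\phi_+$. When (15) holds, every large $\theta_0\in\mathcal C_+$ therefore satisfies the hypotheses of Lemma 1(a) and (b) with a fixed $\delta$. The same applies to $\mathcal C_-$ and negative excursions.

### C. Exact Condition for Tracking

**Theorem 2.** *Consider the first-order plant and the controller (3)–(5) under Assumptions 1, 2 and 4. Both constraints hold for all time, and the angles (10) determine the following properties.*

*(i) If $K_1=0$ and $2\alpha>\omega$, then every solution is bounded and $e(t)\to0$. This covers every $a\le0$.*

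*(ii) If $K_1=0$ and $2\alpha\le\omega$, let $\lambda$ be the largest eigenvalue of $M$. For initial estimates in any bounded set, every solution with $|e(0)|$ close enough to $k$ satisfies*

$$\lim_{t\to\infty}\frac{\log\|\theta(t)\|}{t}=\frac{\log\lambda}{T}\in\Big[\frac a2,\,a\Big).$$

*The error oscillates with asymptotic period $T$. Its least distance from the barrier in the $j$th cycle is $\exp(-\lambda^{j+o(j)})$.*

*(iii) If $2\alpha<\omega$, fix $P$, $\gamma_r/\gamma_x$ and any constant $K_1$, such as $K_1=B$. Let $\gamma_x$ be sufficiently small. For initial estimates in any bounded set, every solution with $|e(0)|$ close enough to $k$ satisfies $\limsup|e(t)|=k$ and $\limsup t^{-1}\log\|\theta(t)\|>0$.*

*In particular, for $K_1=0$ the control objective is met from all admissible initial conditions if and only if $2\alpha>\omega$.*

*Proof:* The constraints hold by Theorem 1. Let $n_0=\phi(0)/\|\phi(0)\|$. Let $\nu\perp n_0$ be the unit vector for which $\nu^T\phi(e)=-c_0e$ with $c_0>0$. Write

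$$\theta=\eta n_0+\kappa\nu,\qquad \phi(e)=\|\phi(e)\|\,(n_0\cos\chi-\nu\sin\chi).$$

The angle $\chi$ increases with $e$, vanishes at $e=0$, and satisfies $|\chi|<\alpha$. When $K_1=0$,

$$\dot\kappa=c_0\,g(e)e^2\ge0. \tag{16}$$

(i) *Case 1: $\kappa$ is bounded.* Then $e\in\mathcal L_2$. As $\dot e$ is bounded, $e\to0$ by Barbalat's lemma. Consequently $g$ and $\dot\eta$ are bounded. Since $v=\|\phi\|(\eta\cos\chi-\kappa\sin\chi)$, the input is saturated with constant sign on any interval where $|\eta|$ exceeds a suitable constant. Such an interval has length at most $2k/(1-\max|\mu|)$. Hence $\eta$ is bounded, as required.

*Case 2: $\kappa\to\infty$.* This is ruled out in four steps. Only late times are considered, so that $\kappa$ is large and

$$\theta=\|\theta\|(n_0\sin\psi+\nu\cos\psi),\qquad |\psi|<\pi/2.$$

From (9),

$$v=\|\theta\|\|\phi\|\sin(\psi-\chi),\qquad \dot\psi=-\frac{ge\|\phi\|}{\|\theta\|}\cos(\psi-\chi). \tag{17}$$

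*Step 1: $e$ has arbitrarily late zeros.* If $e>0$ eventually, then $\int ge\,dt=\infty$ by (16). All inner products $\phi(\xi)^T\phi(\xi')$ with $\xi,\xi'\in[-k,k]$ are at least some $c>0$, so $v\to-\infty$. Then $\dot e\le-c$ eventually, which is a contradiction. The case $e<0$ is symmetric.

*Step 2: $|\psi|>\delta$ at all late zeros, for some fixed $\delta>0$.* The first coordinate of $\nu$ is $-c_0$. We can therefore choose $\delta$ so that $2\delta<\min|\chi(\pm k)|$ and so that $|\psi|\le\delta$ implies $\hat K_x\le-c_0\|\theta\|/2$. Consider

$$\mathcal T=\{|v|\le1,\ |\psi|\le\delta\}.$$

In $\mathcal T$ at late times, (17) gives $|\psi-\chi|<\delta$. Thus $|\chi|<2\delta$ and $g$ is bounded. Where $|\psi|=\delta$, the error has the sign of $\psi$, so $|\psi|$ strictly decreases. Where $v=\pm1$, we have $\pm\dot e\ge1-\max|\mu|$, and

$$\dot v=-ge\|\phi\|^2+\hat K_x\dot e$$

has the sign opposite to $v$. Hence a solution that enters $\mathcal T$ late remains there.

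In $\mathcal T$ the input is unsaturated. With $\theta^*$ the ideal value of $\theta$,

$$\frac d{dt}\Big[\int_0^eg(\xi)\xi\,d\xi+\tfrac12\|\theta-\theta^*\|^2\Big]=A_rge^2\le0,$$

which contradicts $\kappa\to\infty$. So $\mathcal T$ is not visited at late times.

Now suppose that a late zero has $|\psi|\le\delta$ and $v>1$. While $v>1$, we have $\dot e\ge c$, $\psi$ decreases, and $0\le\chi<\psi\le\delta$. The solution must therefore enter $\mathcal T$. The case $v<-1$ is symmetric, and the step is proved.

*Step 3: all late excursions are reflections.* By Step 2 and (17), at a late zero $\dot e$ is nonzero and has the sign of $\psi$. Positive and negative excursions thus alternate. Let a positive excursion end with the estimate $\theta'$, and put $L=\|\theta'\|$. There $-\pi/2<\psi<-\delta$, so $-\theta'^T\phi\ge cL$ on $[0,k]$.

Reversing time and the sign of $\theta$ turns (9) into the same system with $-\mu$ in place of $\mu$. This replaces $R_+$ by $R_+^{-1}$. By Lemma 1(a), $\theta$ takes a value $R_+^{-1}\theta'+O(\log L)$ during the excursion. Since $\kappa>0$ at that time,

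$$\nu^TR_+^{-1}\theta'\ge-C\log L.$$

Also $\phi_+^TR_+^{-1}\theta'=-\phi_+^T\theta'/\rho_+\ge cL$. For $\xi\in[0,k]$, $\phi(\xi)$ is a nonnegative combination of $\phi_+$ and $\nu$, with the coefficient of $\phi_+$ bounded away from zero. Hence $(R_+^{-1}\theta')^T\phi\ge cL$ on $[0,k]$.

Lemma 1(b) now applies to the reversed system. The excursion therefore began with the estimate $R_+^{-1}\theta'+O(\log L)$. Negative excursions are treated symmetrically.

*Step 4: contradiction.* The estimates $\vartheta_j$ at the starts of the late positive excursions satisfy

$$\vartheta_{j+1}=M\vartheta_j+o(\|\vartheta_j\|),\qquad \|\vartheta_j\|\to\infty, \tag{18}$$

and lie in the quadrant $\eta,\kappa\ge0$. Their limiting directions generate a closed convex cone in that quadrant, which $M$ maps into itself. By Brouwer's theorem, $M$ has a positive eigenvalue. Lemma 2(a) and $2\alpha>\omega$ then force $a<0$, so both eigenvalues lie in $(0,1)$. Thus $M$ is a contraction in some norm, contradicting (18).

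(ii) Here $a>0$. Let $e(0)$ be near $-k$; the other case is symmetric. Let $\theta_0,\theta_1,\dots$ be the estimates at the successive zeros of $e$. By Lemma 1(c), $\theta_0=Ln_-+O(\log L)$, where $L\to\infty$ as $e(0)\to-k$.

Put $W_{2j}=M^j$ and $W_{2j+1}=R_+M^j$. By Lemma 2(a), $\|W_j^{-1}\|\le Cz^j$ for some $z<1$. Fix a closed ball $\mathcal B$ centered at $n_-$ and contained in the interior of $\mathcal C_+$. We show by induction that $W_j^{-1}\theta_j\in L\mathcal B$.

If this holds up to $j$, then (15) places $\theta_j$ in the appropriate cone, with $cL\le\|\theta_j\|\le C^{j+1}L$. Lemma 1(b) gives the next zero and

$$\|W_{j+1}^{-1}\theta_{j+1}-W_j^{-1}\theta_j\|\le Cz^j(\log L+j).$$

These bounds sum to $O(\log L)$, which closes the induction for large $L$.

For $\xi\in\mathcal B$ and all $\zeta$ in a fixed small ball about zero, both vectors $M^j(\xi\pm\zeta)$ have nonnegative coordinates $p,q$. Hence $\|M^j\zeta\|\le C\|M^j\xi\|$, and

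$$\|\theta_{2j}\|\asymp L\|M^j\|=\lambda^{j+o(j)}.$$

By Lemma 1(b), the $j$th cycle lasts $T+o(1)$, and on it both $\max|y|$ and $\max\|\theta\|$ are comparable to $\|\theta_{2j}\|$. This gives the period, the distance from the barrier and the upper bound on the growth rate.

For the lower bound, note that $\nu^Tn_+<0<\nu^Tn_-$. The $j$th excursion thus increases $\kappa$ by at least $c\|\theta_j\|$. Since $\kappa$ is nondecreasing and $\|\theta\|\ge\kappa$, the limit follows. Finally, $\sqrt D\le\lambda<D$ by Lemma 2(a), and $D=\exp(aT)$.

(iii) Since $|\Delta u|\le|v|$, (4) gives

$$\|f(t)\|\le C\gamma_x|K_1|\sup_{t'\le t}\|\theta(t')\|.$$

We claim that there is $L_0$, independent of all sufficiently small $\gamma_x$, such that the conclusion holds whenever at some time $t_0$

$$e(t_0)=0,\quad \theta(t_0)\in\mathcal C_+\cup\mathcal C_-,\quad \|\theta(t_0)\|\ge L_0,\quad \sup_{t\le t_0}\|\theta(t)\|\le3\|\theta(t_0)\|. \tag{19}$$

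Suppose that, up to the $j$th subsequent zero, the estimates have alternated between the cones and $\ell$ has been multiplied at each step by at least $D^{-1/8}\sigma_\mp\rho_\pm$. Then $\ell$ has grown by at least $D^{1/4}$ per cycle, so all past values of $\|\theta\|$ are at most $C\|\theta_j\|$.

Lemma 1(b) therefore applies with $F=C\gamma_x|K_1|\|\theta_j\|$. Its relative error is $O(\gamma_x|K_1|+L_0^{-1}\log L_0)$. For small $\gamma_x$ and large $L_0$, this error is absorbed by the strict inclusion in Lemma 2(b) and by the factor $D^{-1/8}$, so the induction continues. The cycles have bounded duration and $\max|y|\to\infty$, which proves the claim.

By Lemmas 1(c) and 2(b), (19) holds at the first zero of $e$ if $\gamma_x$ is small and $|e(0)|$ is close enough to $k$. ∎

For a given set point and $r$, the criterion involves neither $Q$ nor the overall adaptation speed. Among the tuning parameters, only the ratio $\gamma_r/\gamma_x$ enters, and its influence is limited.

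**Corollary 1.** *Let $K_1=0$ and $a>0$ in Theorem 2, so that the set point takes the fraction $a|x_r|$ of the actuator range. If $a|x_r|\ge1/\sqrt2$, the windup of Theorem 2(ii) occurs for all adaptation gains and every $k$ allowed by Assumptions 1 and 4. If $a|x_r|<1/\sqrt2$, then for every sufficiently small $k$ some ratio $\gamma_r/\gamma_x$ gives global tracking.*

*Proof:* By symmetry take $x_r>0$, and put $\varrho=\sqrt{\gamma_r/\gamma_x}\,|r|$. The Cauchy–Schwarz inequality gives

$$\sin\alpha=\frac{2k\varrho}{\sqrt{((x_r+k)^2+\varrho^2)(\varrho^2+(x_r-k)^2)}}\le\frac k{x_r},$$

with equality when $\varrho^2=x_r^2-k^2>0$. Write $\arcsin\mu_\pm=\bar\omega\pm\omega/2$. Then

$$ax_r=\sin\bar\omega\cos\frac\omega2,\qquad \frac k{x_r}=\frac{\cos\bar\omega}{ax_r}\sin\frac\omega2 .$$

If $ax_r\ge1/\sqrt2$, then $\cos\bar\omega<1/\sqrt2\le ax_r$, and so $2\alpha<\omega$. If $ax_r<1/\sqrt2$, then $\cos\bar\omega\to\sqrt{1-a^2x_r^2}>ax_r$ as $k\to0$. For small $k$, the maximizing $\varrho$ gives $2\alpha>\omega$. ∎

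*Remark 1:* The windup is fed by adaptation that continues while the actuator already pushes inward at full strength. Classical conditional integration [17] removes this source. In the multivariable setting, suppose that $\Gamma_x,\Gamma_r$ are diagonal and $|u_i^*|\le\bar u$ on $\mathcal E$. Drop $e-e_1$ from (5), and multiply row $i$ by $c_i$, where $c_i=0$ if $w_iv_i<-\bar u|w_i|$ and $c_i=1$ otherwise. Then $w_i(u_i-u_i^*)\le c_iw_i(v_i-u_i^*)$, so the usual BLF has derivative at most $-e^TQe/(2d)$ along solutions.

## IV. NUMERICAL EXAMPLE

All values in this section are obtained in closed form. Consider

$$\dot x=x+u,\quad |u|\le1,\qquad \dot x_r=-\tfrac14x_r+\tfrac14r,\qquad r=x_r=k=0.4,\quad \beta=0.8 .$$

The ideal input $u^*=-1.25x+0.1$ lies in $[-0.9,0.1]$ for $|e|\le k$, so the ideal controller never saturates. Here $\rho_+=9$, $\rho_-=1$, $\tan(\omega/2)=1/2$ and $\tan\alpha=2\sqrt{\gamma_x/\gamma_r}$. For $K_1=0$, Theorem 2 gives global tracking exactly when

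$$\gamma_r<16\,\gamma_x .$$

Take $\gamma_r=36\gamma_x$. Then $\operatorname{tr}M=8$, $D=9$, $\lambda=4+\sqrt7$ and $T=\log9$. During windup with $K_1=0$, the estimates are asymptotically multiplied by about $6.65$ every $2.20$ time units.

In this example, windup needs neither a large initial estimate nor a start near the barrier.

**Proposition 3.** *Let $\gamma_r=36\gamma_x$ and fix any constant $K_1$. For all sufficiently small $\gamma_x$, the solution with $e(0)=\hat K_x(0)=\hat K_r(0)=0$ satisfies the conclusions of Theorem 2(iii).*

*Proof:* In (12), $f/g=O\big((k^2-e^2)\sup_{t'\le t}\|\theta(t')\|\big)$ uniformly in $\gamma_x$. By Gronwall's inequality, $(y,\theta)$ is uniformly Lipschitz on bounded intervals of $s$. As $\gamma_x\to0$, every limit satisfies

$$\frac{dy}{ds}=\mu_\pm+\operatorname{sat}(v_\pm),\qquad \frac{d\theta}{ds}=\mp k\phi_\pm\qquad\text{where }\pm y>0,$$

with $v_\pm=\theta^T\phi_\pm$.

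Since $\mu\ge0.4$ for $e\ge0$, the limit first enters $y>0$. There $v_+$ decreases at a constant rate. The variable $y$ returns to zero at $v_+=-V$, where $\int_0^V(0.8-\operatorname{sat}\xi)\,d\xi=0$, that is, $V=2.5$. The values of $(v_+,v_-)$ at the successive zeros of $y$ are

$$(-2.5,-2.25),\quad(2,\,2.25),\quad(-18,-15.75),\quad(13.5,\,15.75),\quad(-121.5,-105.75),\ \dots$$

Indeed, the first pair corresponds to a positive multiple of $-n_+$. By (15), its successive images under $R_-,R_+,\dots$ all have entries of equal sign and modulus greater than 1. Thus each crossing of $y=0$ has speed at least $0.2$, whatever the value of $e\in[-k,k]$. Because $\operatorname{sat}$ is odd, each later excursion of the limit acts exactly by $R_\pm$. The limit is therefore unique.

Its estimates at the zeros of $y$ are interior to the cones, and their norms are nondecreasing and unbounded. For small $\gamma_x$, the actual solution consequently satisfies (19) at one of its zeros. ∎

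## V. CONCLUSION

This paper analyzed a barrier adaptive law acting through a saturated actuator, with the auxiliary gain held constant. Under Assumptions 1–3, the barrier enforces the state constraint for multivariable plants, but it need not keep the estimates bounded. For the first-order set-point problems of Assumption 4 with zero auxiliary gain, the inequality $2\alpha>\omega$ separates global tracking from exponential windup. The same problems show that the exponential and doubly exponential orders in Theorem 1 are attained. An exact tracking condition for higher-order plants, time-varying references or a nonzero auxiliary gain is not obtained here and remains open.
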